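# ARITHMETIC LIMITS TO THE ACCURACY OF CORRECTED RANDOM WALK APPROXIMATIONS IN OPTIMAL STOPPING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lai, Yao and AitSahlia showed that a random walk with time step $\delta$ recovers a Brownian optimal stopping boundary to within $o(\sqrt\delta)$ after Chernoff's correction. We identify the remainder up to $O(\delta)$ for every symmetric step law with exponential tails, assuming a smooth nondegenerate problem, values accurate to $O(\delta)$, and a boundary of nonzero slope. In this setting, four-point laws realize every convergence exponent in $[3/4,1]$, according to the irrationality exponent of the ratio of their step lengths. Laws with at most five atoms leave a remainder of order at least $\delta\log(1/\delta)$, whereas six atoms suffice for $O(\delta)$. In Chernoff's own problem, no step law allowed by Lai, Yao and AitSahlia achieves $o(\delta)$.

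*Keywords:* Optimal stopping; continuity correction; random walk; renewal theory; Diophantine approximation

2020 Mathematics Subject Classification: Primary 60G40; Secondary 60G50; 60K05; 11J70

## 1. Introduction

Chernoff [3] found that the optimal stopping boundary $b(t)$ of a Brownian motion moves by an amount of order $\sqrt\delta$ when the process is replaced by a normal random walk with time step $\delta$. He worked with the payoff

$$g(x,t)=-t\,\mathbf 1_{\{t<0\}}+(x^-)^2\,\mathbf 1_{\{t=0\}},\qquad t\le 0, \tag{1.1}$$

for which Chernoff and Petkau [4] later treated Bernoulli steps and Hogan [13] general steps. Lai, Yao and AitSahlia [17] passed to general payoffs. Let $S_n=X_1+\dots+X_n$, where the $X_i$ are independent copies of a random variable $X$ with

$$\mathrm EX=\mathrm EX^3=0,\qquad \mathrm EX^2=1,\qquad \mathrm Ee^{s|X|}<\infty\ \text{ for some }s>0. \tag{1.2}$$

Put $\tau_+=\inf\{n:S_n>0\}$ and $\rho=\mathrm ES_{\tau_+}^2/2\mathrm ES_{\tau_+}$. Under regularity conditions, Theorem 3.1 of [17] states that a suitably initialized backward induction with steps $\sqrt\delta X$ gives the value to within $O(\delta)$, and gives a boundary $b_\delta$ with

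$$\mathcal E_\delta(t):=b_\delta(t)-b(t)+\rho\sqrt\delta=o(\sqrt\delta). \tag{1.3}$$

This paper asks how small $\mathcal E_\delta$ can be, and which step laws make it small.

The sharpest earlier results known to us concern the $S_n/n$ problem with Bernoulli steps. Following numerical work of Christensen and Fischer [5], Elton [10] found a term which on the scale of (1.3) is a multiple of $\delta^{3/4}$. Vecer [22] then reduced the error after this term to $O(\delta)$. Both proofs use the Catalan first-passage probabilities of the simple random walk. Dupuis and Wang [8] obtained the leading error coefficients for a discretely sampled time-homogeneous problem. For the related problem of the maximum of a walk with small drift, Siegmund [20] and Blanchet and Glynn [1] gave expansions under Cramér's condition. None of these results covers steps that are discrete but not confined to a lattice.

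We assume that the problem is smooth and nondegenerate near the boundary and that the values are accurate to $O(\delta)$. The precise conditions are in Section 2; they require more smoothness than [17] does. Our main result, proved in Section 3, is that if $X$ is symmetric with characteristic function $\phi$, and $b'(t)\neq0$, then

$$\mathcal E_\delta(t)=\sqrt\delta\,\Lambda\big(\sqrt\delta\,b'(t)\big)+O(\delta),\qquad 
\Lambda(\mu)=\frac1{2\pi}\int_{\xi_0}^\infty\log\Big(1+\frac{\mu^2\xi^2}{(1-\phi(\xi))^2}\Big)\frac{d\xi}{\xi^2}. \tag{1.4}$$

Here $\xi_0>0$ is any number such that $\phi<1$ on $(0,\xi_0]$. Changing it alters $\Lambda$ by $O(\mu^2)$. No lattice or nonlattice hypothesis is needed. We also show that for the payoff (1.1) the remainder has exact order $\delta$ for every law satisfying (1.2), and that no local correction can remove it.

Section 4 evaluates (1.4) for symmetric multinomial trees. Suppose that the nonzero steps are $\pm x_0$ and $\pm\theta x_0$, where $\theta$ is irrational with continued fraction denominators $q_k$. Then, under the conditions of (1.4),

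$$\mathcal E_\delta(t)\asymp\delta\log\frac1\delta+\min\big\{\delta^{3/4}q_k^{-3/2},\ \delta^{3/2}q_{k+1}^3\big\}\qquad\text{for }q_k\le\delta^{-1/6}<q_{k+1}. \tag{1.5}$$

Consequently the convergence exponent is $3m/(4m-2)$, where $m$ is the irrationality exponent of $\theta$. A symmetric tree needs six branches to achieve $O(\delta)$ at a moving boundary, and the equally likely steps $\pm1/\sqrt2,\ \pm1,\ \pm\sqrt{3/2}$ do so. Bobkov [2] found an analogous dependence on $m$, with a different exponent, in the central limit theorem for four-point laws. Section 5 applies (1.4) to the $S_n/n$ problem and extends the Elton–Vecer expansion to all symmetric laws satisfying (1.2).

The proof of (1.4) compares the curved boundary with its tangent, for which the stopping problem can be solved by ladder heights. The difficulty is to maintain this comparison for a number of steps of order $1/\delta$. We do so with a renewal estimate (Lemma 3.4) in which the slope of the boundary takes the place of Cramér's condition. For asymmetric steps, or at a zero of $b'$, we prove in general only that $\mathcal E_\delta=O(\delta^{3/4})$.

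## 2. Value functions near the stopping boundary

Let $v$ be the Brownian value function for a payoff $g$, and let $G=g_t+\frac12g_{xx}$. Fix a compact interval $I=[T_1,T_2]$ and $\eta>0$, and put

$$\mathcal N=\{(x,t):T_1\le t\le T_2+2\eta,\ |x-b(t)|\le2\eta\}.$$

We make the following assumptions.

**(A)** The functions $b$ and $g$ are $C^\infty$ on $[T_1,T_2+2\eta]$ and $\mathcal N$, respectively, and $G<0$ on $\mathcal N$. In $\mathcal N$ we have $v=g$ for $x\ge b(t)$. For $x<b(t)$ we have $v>g$ and $v_t+\frac12v_{xx}=0$, and $v$ is $C^\infty$ up to the boundary, where $v=g$ and $v_x=g_x$.

**(B)** The approximation $v_\delta(x,t)$ is defined for real $x$ and for $t$ in a grid of mesh $\delta$. It satisfies $|v_\delta(x,t)|\le Ce^{C|x|}$ at the times concerned, and on $\mathcal N$,

$$v_\delta(x,t)=\max\{g(x,t),\ \mathrm Ev_\delta(x+\sqrt\delta X,t+\delta)\},\qquad |v_\delta-v|\le C\delta. \tag{2.1}$$

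Call $x$ a *stopping point* at time $t$ if the first entry attains the maximum in (2.1), and a *continuation point* otherwise. Let $b_\delta(t)$ be the infimum of the stopping points with $|x-b(t)|\le\eta$. We may decrease $\eta$ whenever convenient.

Throughout, $\delta$ is small. The letters $c$ and $C$ denote positive constants that may depend on the problem and on the law of $X$, but not on $\delta$, the time, or the drift $\mu$ introduced below. We write $f_1\asymp f_2$ if $cf_2\le f_1\le Cf_2$.

Fix a grid time $t\in I$ and set

$$\epsilon=\sqrt\delta,\qquad t_n=t+n\delta,\qquad a_n=-G(b(t_n),t_n),\qquad \mu_n=\frac{b(t_{n+1})-b(t_n)}{\epsilon}.$$

Let $P_\mu f(y)=\mathrm Ef(y+X-\mu)$. Choose a smooth compactly supported function $H$ on the plane that agrees with $v$ on $\mathcal N\cap\{x\le b(t)\}$. For $x=b(t_n)+\epsilon y$ with $|y|\le2\eta/\epsilon$, define

$$Q_n(y)=\frac{(H-g)(x,t_n)}{a_n\delta},\qquad D_n(y)=\frac{(H-v_\delta)(x,t_n)}{a_n\delta},\qquad 
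\Gamma_n(y)=\frac{\mathrm Ev_\delta(x+\epsilon X,t_{n+1})-g(x,t_n)}{a_n\delta}.$$

Then $D_n=\min\{Q_n,Q_n-\Gamma_n\}$, and the continuation points are those with $\Gamma_n>0$. Put $D_n(y)=0$ for $|y|>2\eta/\epsilon$. A similar defect function is used in [22].

**Lemma 2.1.** *Assume (1.2), (A) and (B). For every sufficiently large fixed $K$, the following hold for $0\le n\le\eta/\delta$.*

(a) *$Q_n(y)=y^2+O(\epsilon|y|^3)$ and $|D_n(y)|\le C\{1+(y^+)^2\}$ for $|y|\le 2\eta/\epsilon$.*

(b) *$\Gamma_n>0$ on $[-\eta/\epsilon,-K]$ and $\Gamma_n<0$ on $[K,\eta/\epsilon]$.*

(c) *$Q_n-\Gamma_n=P_{\mu_n}D_{n+1}+O(\epsilon^2)$ on $[-\eta/\epsilon,K]$.*

*Proof.* By (1.2) and the growth bound in (B), steps with $|X|>c/\epsilon$ make an exponentially small contribution to the expectations below. Values outside $\mathcal N$ can therefore be ignored.

Both $H-g$ and $(H-g)_x$ vanish on the boundary. Hence so does $(H-g)_t$, and $\frac12(H-g)_{xx}=-G$ there. Taylor's theorem and (2.1) give (a).

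For $-\eta/\epsilon\le y\le -K$ and small $\eta$, we have $\Gamma_n^+=Q_n-D_n\ge y^2/2-C>0$. For the other half of (b), let $w_n(y)=(v_\delta-g)(x,t_n)/\delta$, with $w_n=0$ outside $\mathcal N$. Then $w_n\le a_n\Gamma_n^+$ on $\mathcal N$, and $w_n(y)\le C_1\{1+(y^-)^2\}$. Since $G<0$, there is $c_1>0$ such that

$$a_n\Gamma_n\le P_{\mu_n}w_{n+1}-c_1\qquad\text{for }|y|\le3\eta/(2\epsilon).$$

On this range, Jensen's inequality gives $(w_n-s)^+\le P_{\mu_n}(w_{n+1}-s-c_1)^+$ for $s\ge0$. Iterating a fixed number $k\ge C_1/c_1$ of times, we obtain

$$a_n\Gamma_n(y)\le C_1\mathrm E\{(y+S_{k+1}-1)^-\}^2-c_1+o(1)\qquad\text{for }|y|\le\eta/\epsilon .$$

This is negative for $y\ge K$ if $K$ is large.

For (c), the moment conditions in (1.2) give

$$\mathrm EH(x+\epsilon X,t_{n+1})-H(x,t_n)=\delta(H_t+\tfrac12H_{xx})(x,t_n)+O(\delta^2).$$

The smooth function $H_t+\frac12H_{xx}$ vanishes below the boundary, so it is $O(\delta)$ for $y\le K$. It remains to note that $a_{n+1}/a_n=1+O(\delta)$, and that $P_{\mu_n}D_{n+1}=O(1)$ for $y\le K$ by (a). ∎

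**Remark 2.1.** If (A) and the hypotheses of [17, Theorem 3.1] hold, then the algorithm of that paper satisfies (B) at times bounded away from its initialization. The bounds in (B) follow from (3.7), (3.8) and Lemma 3.7 there. That algorithm imposes continuation below, and stopping above, a window of half-width $\sqrt\delta|\log\delta|$, whose centre is $b(t)+O(\sqrt\delta)$ by (1.3). Below the window, $v_\delta\ge v-C\delta>g$, so the imposed choice is the maximizing one. Above it, the same follows from our proof of the second half of Lemma 2.1(b), which uses the recursion only through $w_n\le a_n\Gamma_n^+$. Thus (2.1) holds after $\eta$ is halved.

## 3. Theory of the remainder

The first theorem determines the remainder (1.3) up to $O(\delta)$ for symmetric steps at a moving boundary. The second shows that order $\delta$ is a barrier for all step laws satisfying (1.2).

**Theorem 3.1.** *Assume (1.2), (A) and (B). The following hold uniformly in grid times $t\in I$.*

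(i) *$\mathcal E_\delta(t)=O(\delta^{3/4})$. If $b$ is constant on $[T_1,T_2+2\eta]$, then $\mathcal E_\delta(t)=O(\delta)$.*

(ii) *If $X$ is symmetric and $b'$ has no zero in $I$, then*

$$b_\delta(t)=b(t)-\rho\sqrt\delta+\sqrt\delta\,\Lambda\big(\sqrt\delta\,b'(t)\big)+O(\delta). \tag{3.1}$$

*Both statements remain true if $b_\delta(t)$ is replaced by the supremum of the continuation points with $|x-b(t)|\le\eta$.*

**Theorem 3.2.** *Let $X$ satisfy (1.2), and run the backward induction for the payoff (1.1) from its exact values at time $0$. There are $c$, $C$ and $n_0$, depending only on the law of $X$, such that*

$$c\,\delta|t|^{-1/2}\le\mathcal E_\delta(t)\le C\,\delta|t|^{-1/2}\qquad\text{for }t=-n\delta,\ n\ge n_0. \tag{3.2}$$

**Remark 3.1.** For the payoff (1.1) we have $b\equiv0$ and $v=(x^-)^2-t$. Up to a time shift and an additive constant, the functions $g$, $v$ and $b$ are therefore the same near all boundary points with $t<0$. Yet (3.2) gives $b_\delta(-1)-b_\delta(-T)\ge c\delta/2$ for a large fixed integer $T$ and $\delta=1/n\to0$. Hence no correction that depends only on the step law and these local data, taken up to such shifts, can have error $o(\delta)$.

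**Remark 3.2.** Let $X$ be symmetric. Under Cramér's condition, $1-\phi$ is bounded below on $[\xi_0,\infty)$, so $\Lambda(\mu)=O(|\mu|)$ and (3.1) gives $\mathcal E_\delta=O(\delta)$. If instead $X$ is arithmetic with span $h$, then

$$\Lambda(\mu)=2\zeta(3/2)(h/2\pi)^{3/2}|\mu|^{1/2}+O(|\mu|). \tag{3.3}$$

To see this, put $\xi_k=2\pi k/h$ for $k\ge1$, and average the integrand of (1.4) at the points $\xi_k\pm s$, where $|s|\le\pi/h$. The average is $\xi_k^{-2}\log(1+4\mu^2\xi_k^2/s^4)\{1+O(s^2)\}$. Its integral is $4\pi|\mu|^{1/2}\xi_k^{-3/2}+O(|\mu|^{3/2}k^{-1/2})$. Sum over $k\le1/|\mu|$; the remaining $k$ contribute $O(|\mu|)$. In particular, the exponent $3/4$ in Theorem 3.1(i) cannot be increased.

### 3.1. Ladder heights under a small drift and a renewal estimate

Let $|\mu|$ be small, $Z=X-\mu$, and $\psi(\xi)=\mathrm Ee^{i\xi Z}$. For the walk $S_n-n\mu$, let $F_+$ be the law of the first strict ascending ladder height. Let $F_-$ be the law of the absolute value of the first weak descending ladder height. Either law may be defective. Put $\chi_\pm(s)=\int e^{sh}F_\pm(dh)$ and $U_\pm=\sum_{k\ge0}F_\pm^{*k}$.

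We have $F_\pm[c,\infty)\ge\mathrm P(\pm Z\ge c)\ge c$, so $U_\pm$ gives mass at most $C$ to every unit interval. By the duality lemma [11, Chapter XII],

$$F_\pm(h,\infty)=\int\mathrm P(\pm Z>h+x)\,U_\mp(dx)\le Ce^{-ch}\qquad(h\ge0).$$

The Wiener–Hopf factorization

$$1-\mathrm Ee^{sZ}=\{1-\chi_+(s)\}\{1-\chi_-(-s)\} \tag{3.4}$$

therefore holds in a fixed strip $|\operatorname{Re}s|\le c$.

Let $\gamma=2\mu+O(\mu^2)$ be the zero of $(\mathrm Ee^{sZ}-1)/s$ near the origin; it is analytic in $\mu$. Put $\lambda_+=\gamma^+$ and $\lambda_-=\gamma^-$. The ladder law in the direction of the drift is proper, and both are proper if $\mu=0$. Together with (3.4) at $s=\gamma$, this gives $\chi_\pm(\lambda_\pm)=1$. Let $R_\pm$ have the density

$$\frac1{m_\pm}\int_{(x,\infty)}e^{\lambda_\pm(h-x)}F_\pm(dh),\qquad x\ge0,$$

where $m_\pm\asymp1$ is the normalizing constant. This density is at most $Ce^{-cx}$, and Fubini's theorem gives

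$$1-\chi_\pm(s)=m_\pm(\lambda_\pm-s)\,\mathrm Ee^{sR_\pm}. \tag{3.5}$$

Write $\lambda=\lambda_+$ and $R=R_+$, and define

$$\rho_\mu=\lambda^{-1}\log\mathrm Ee^{\lambda R}.$$

Here and below, expressions in $\lambda$ are read as limits when $\lambda=0$. In particular $\rho_0=\rho$. The next three lemmas are proved in Appendix A.

**Lemma 3.1.** (a) *For $x\ge0$, $\bar\mu\ge0$ and $n\ge1$,*

$$\mathrm P(S_k\le x+k\bar\mu\text{ for all }k\le n)\le C(1+x)(\bar\mu+n^{-1/2}),$$

*and the same holds for $-S_k$.*

(b) *Fix $K\ge0$ and $C_0>0$. Let $Y_n=y+S_n-\sum_{k<n}\mu_k$, where $|y|\le K$ and the $\mu_k$ are any numbers with $|\mu_k|\le\bar\mu$. Let $\tau=\inf\{n:Y_n>K\}$. If $n\bar\mu^2\le C_0$ and $j\ge0$, then*

$$\mathrm P(\tau>n)\le\frac C{(n+1)^{1/2}},\qquad \mathrm P(\tau>n,\ j\le K-Y_n\le j+1)\le\frac{C(j+1)}{(n+1)^{3/2}} .$$

**Lemma 3.2.** *For all real $j$, all $A>0$ and $p=1,2$,*

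$$\int_j^{j+1}\big|\log|1-\psi|\big|\,d\xi\le C,\qquad\int_j^{j+1}(|1-\phi|+A)^{-p}\,d\xi\le CA^{1/2-p}.$$

*If $X$ is symmetric and $|\mu\xi|\le1$, then $|1-\psi(\xi)|\asymp1-\phi(\xi)+|\mu\xi|$.*

**Lemma 3.3.** *If $X$ is symmetric, then $\rho_\mu=\rho-\Lambda(\mu)+O(|\mu|)$.*

We now compare the renewal function with its asymptote. Let

$$\nu=m_+U_+,\qquad\bar\nu(x)=\frac{1-e^{-\lambda(x+\rho_\mu)}}{\lambda},\qquad\Delta(x)=\{\nu[0,x]-\bar\nu(x)\}\mathbf 1_{\{x\ge0\}},$$

and put $\omega(x)=|\mu|+(1+|x|\sqrt{|\mu|})^{-3}$. Note that

$$\omega(x+u)\le\omega(x)(1+|u|)^3. \tag{3.6}$$

The proof of the next lemma uses the Fourier approach to renewal theory (see Stone [21]) and a weighted form of Esseen's smoothing argument.

**Lemma 3.4.** (a) *$|\Delta(x)|\le C$ and $|\int_0^x\Delta|\le C$ for all $x$.*

(b) *If $X$ is symmetric and $\mu\ne0$, then $|\Delta(x)|\le C\omega(x)$ for all $x$.*

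*Proof.* Let $L(s)=1/\mathrm Ee^{sR}$. By (3.5),

$$\int e^{sx}\nu(dx)=\frac{L(s)}{\lambda-s},\qquad\operatorname{Re}s<0. \tag{3.7}$$

Hence, for $x\ge0$,

$$\mathrm E\nu[0,x-R]=\frac{1-e^{-\lambda x}}\lambda=\mathrm E\bar\nu(x-R).$$

It follows that $\mathrm E\Delta(x-R)=\mathrm E[\bar\nu(x-R);R>x]=O(e^{-cx})$. Also $|\Delta(x)-\Delta(x-u)|\le C(1+u)$ for $u\ge0$, so $\Delta$ is bounded. Its primitive $\Delta_1(x)=\int_{-\infty}^x\Delta$ is then Lipschitz, and $\mathrm E\Delta_1(x-R)=\int_0^x\mathrm E\Delta(u-R)\,du$ is bounded. This proves (a).

For (b), we first bound one Wiener–Hopf factor from below by bounding the other from above. Fix a small $c_0>0$, let $c_0\le|\xi|\le1/|\mu|$, and write $u=|1-\psi(\xi)|$. By Lemma 3.2, $u\ge c|\mu|$. Let $\tau_-$ be the first weak descending ladder time of $S_n-n\mu$. Telescoping $e^{i\xi(S_k-k\mu)}$ up to time $\tau_-\wedge n$ gives

$$|1-\chi_-(-i\xi)|\le2\mathrm P(\tau_->n)+u\,\mathrm E(\tau_-\wedge n).$$

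With $n=\lceil1/u\rceil$, Lemma 3.1(a) bounds the right side by $C(|\mu|+\sqrt u)\le C\sqrt u$. By (3.4) and Lemma 3.2,

$$|1-\chi_+(i\xi)|\ge c\{1-\phi(\xi)+|\mu\xi|\}^{1/2},\qquad c_0\le|\xi|\le1/|\mu|. \tag{3.8}$$

Next, (3.7) gives

$$\hat\Delta(s):=\int_0^\infty e^{sx}\Delta(x)\,dx=\frac{L(s)-1+\bar\nu(0)s}{s(s-\lambda)}
=-\frac{m_+}{s\{1-\chi_+(s)\}}-\frac{1-\bar\nu(0)s}{s(s-\lambda)} .$$

The numerator $L(s)-1+\bar\nu(0)s$ is analytic and uniformly bounded in a fixed disc about the origin. It vanishes at $0$ and $\lambda$, doubly if $\lambda=0$. By the maximum principle and Cauchy's estimates, $\hat\Delta$ and its first three derivatives are bounded by $C$ for $|s|\le c_0$. For $s=i\xi$ with $c_0\le|\xi|\le1/|\mu|$, the last expression and (3.8) bound them by

$$C|\xi|^{-1}\{1-\phi(\xi)+|\mu\xi|\}^{-2},$$

because the derivatives of $\chi_+$ are bounded.

Let $\kappa$ be a positive even Schwartz probability density whose characteristic function $\hat\kappa$ is supported in $[-1,1]$. Then

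$$\tilde\Delta(x):=\int\Delta(x-|\mu|u)\kappa(u)\,du=\frac1{2\pi}\int e^{-i\xi x}\hat\Delta(i\xi)\hat\kappa(\mu\xi)\,d\xi .$$

To justify this, apply Fourier inversion with $e^{-rx}\Delta(x)$ in place of $\Delta(x)$ and let $r\downarrow0$, using (3.8). Three integrations by parts and Lemma 3.2 yield

$$|x|^3|\tilde\Delta(x)|\le C+C\sum_{j\ge1}j^{-1}(|\mu|j)^{-3/2}\le C|\mu|^{-3/2}.$$

Together with (a), this shows that $|\tilde\Delta|\le C\omega$.

It remains to remove the smoothing. The number $B=\sup|\Delta|/\omega$ is finite by (a). Choose $x\ge0$ with $|\Delta(x)|\ge B\omega(x)/2$. If $x\le1$, then $B\le C$ by (a). Otherwise fix $T$ with $\int_{|u|>T}(1+2|u|)^3\kappa(u)\,du\le1/8$, and let $x'=x\pm T|\mu|$, with the sign of $\Delta(x)$. Since $z\mapsto\Delta(z)+z$ is nondecreasing on $[0,\infty)$,

$$\pm\Delta(x'-|\mu|u)\ge|\Delta(x)|-2T|\mu|\qquad\text{for }|u|\le T.$$

Using (3.6) for $|u|>T$, we obtain

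$$C\omega(x)\ge|\tilde\Delta(x')|\ge\tfrac7{16}B\omega(x)-2T|\mu|-\tfrac18B\omega(x).$$

As $|\mu|\le\omega(x)$, it follows that $B\le C$. ∎

### 3.2. A stationary optimal stopping problem

If the boundary is replaced by a straight line, the recursion of Lemma 2.1 becomes a stationary problem for the walk with steps $Z$. The use of fluctuation identities to solve such problems goes back to Darling, Liggett and Taylor [6]. Define

$$Q(y)=\frac{2(e^{\lambda y}-1-\lambda y)}{\lambda^2},\qquad W(y)=2\int(-\rho_\mu-y-u)^+\,\nu(du),$$

and let $D=Q-W$ and $\Gamma=Q-P_\mu D$. All four functions depend on $\mu$.

**Lemma 3.5.** (a) *We have $D=\min\{Q,P_\mu D\}$, and*

$$\Gamma(y)\ge c|y+\rho_\mu|\ \text{ for }y\le-\rho_\mu,\qquad\Gamma(y)\le-c\min\{1,y+\rho_\mu\}\ \text{ for }y\ge-\rho_\mu .$$

(b) *For fixed $K$, $y\le K$ and $|\mu'|\le1$,*

$$|D(y)|\le C,\qquad|(P_{\mu'}-P_\mu)D(y)|\le C|\mu'-\mu|.$$

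*If $X$ is symmetric and $\mu\ne0$, the last bound may be multiplied by $\omega(y)$.*

*Proof.* Write $x=-\rho_\mu-y$. For $x\le0$ we have $D=Q$. For almost every $x>0$,

$$D'(y)=-2\bar\nu(x)+2\nu[0,x]=2\Delta(x).$$

By Lemma 3.4(a), $D$ is bounded on $(-\infty,K]$, and $|D'(y)|\le C(1+y^+)^4e^{\lambda y^+}$ for almost every real $y$. Under the hypotheses of Lemma 3.4(b), this bound may be multiplied by $\omega(y)$. Part (b) follows from (1.2) and (3.6).

As a function of $x$, $W$ is the convolution of $2m_+x^+$ with $U_+$. The factorization (3.4), read as an identity between measures, therefore gives

$$W-P_\mu W=2m_+\Big\{x^+-\int(x+h)^+F_-(dh)\Big\}.$$

Put $z=x^-=(y+\rho_\mu)^+$. Since $u^+=u+u^-$, the right side is an affine function of $y$ plus

$$\ell(y):=2m_+\Big\{z-\int(z-h)^+F_-(dh)\Big\}\ge2m_+\int\min\{z,h\}F_-(dh)\ge c\min\{z,1\}.$$

The function $P_\mu Q-Q$ is also affine, because $\mathrm Ee^{\lambda Z}=1$. Thus $P_\mu D-D-\ell$ is affine. Now $\ell=0$ on $(-\infty,-\rho_\mu]$, and

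$$\int_{y_0}^{-\rho_\mu}(P_\mu D-D)=\mathrm E\int_{-\rho_\mu}^{-\rho_\mu+Z}D-\mathrm E\int_{y_0}^{y_0+Z}D$$

remains bounded as $y_0\to-\infty$. The affine function must therefore vanish.

We have shown that $P_\mu D-D=\ell$ and $Q-D=W$, where $\min\{\ell,W\}=0$. Hence $D=\min\{Q,P_\mu D\}$ and $\Gamma=W-\ell$. Finally $W\ge2m_+x^+$, since $U_+$ has a unit atom at $0$. ∎

### 3.3. Proofs of Theorems 3.1 and 3.2

Choose $K$ as in Lemma 2.1, with $K>\rho_\mu+1$ for all small $\mu$. Define $Y_n$ and $\tau$ as in Lemma 3.1(b), using the numbers $\mu_n=O(\epsilon)$ of Section 2 and putting $\mu_n=0$ for $n>\eta/\delta$. The next lemma weights one-step errors by the time spent near the boundary, as Keener [14] does for crossing problems with a prescribed boundary.

**Lemma 3.6.** *Let $\mu=O(\epsilon)$, and let $N$ be an integer with $1\le N\le\eta/\delta$. For $|y|\le K$,*

$$|\Gamma_0(y)-\Gamma(y)|\le CN^{-1/2}+\sum_{n<N}\mathrm E\big[\,|(P_{\mu_n}-P_\mu)D(Y_n)|\,;\ \tau>n\big]. \tag{3.9}$$

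*Proof.* Let $e_n=|D_n-D|\mathbf 1_{(-\infty,K]}$. By Lemmas 2.1(a) and 3.5(b), $e_n\le C$. For $y>K$ we have

$$|D_n(y)-D(y)|\le C\epsilon y^3e^{\lambda y}.$$

For $y\le\eta/\epsilon$ this holds because $D_n=Q_n$ and $D=Q$. For larger $y$ it follows by bounding the two terms separately. Lemma 2.1(c) and (1.2) now give, on $[-\eta/\epsilon,K]$,

$$|Q_n-\Gamma_n-P_\mu D|+|Q_n-Q|\mathbf 1_{[-K,K]}\le P_{\mu_n}e_{n+1}+r_n, \tag{3.10}$$

where

$$r_n(y)=C\epsilon^2+C\epsilon e^{-c|y|}+|(P_{\mu_n}-P_\mu)D(y)|.$$

Recall that $D_n=\min\{Q_n,Q_n-\Gamma_n\}$ and $D=\min\{Q,P_\mu D\}$. On $[-\eta/\epsilon,-K]$, both minima are attained by their second entries. Thus the left side of (3.10) dominates $e_n$ on $[-\eta/\epsilon,K]$. It also dominates $|\Gamma_n-\Gamma|$ on $[-K,K]$. With $\sigma=\inf\{n:Y_n<-\eta/\epsilon\}$, iteration yields

$$|\Gamma_0(y)-\Gamma(y)|\le\sum_{n<N}\mathrm E[r_n(Y_n);\tau>n]+C\mathrm P(\tau>N)+C\mathrm P(\sigma<\tau).$$

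By Kolmogorov's inequality, a walk that has reached $(-\infty,-\eta/\epsilon)$ stays below $K$ for another $\lfloor c/\delta\rfloor$ steps with probability at least $1/2$, if $c$ is small. Lemma 3.1(b) therefore gives

$$\mathrm P(\sigma<\tau)\le2\mathrm P(\tau>\lfloor c/\delta\rfloor)\le C\epsilon,\qquad \mathrm P(\tau>N)\le CN^{-1/2}.$$

By the same lemma, the first two terms of $r_n$ contribute at most $C\epsilon^2\sqrt N+C\epsilon\le C\epsilon$. Since $\epsilon\le CN^{-1/2}$, (3.9) follows. ∎

*Proof of Theorem 3.1.* Suppose that the right side of (3.9) is at most $\vartheta=o(1)$ for all $|y|\le K$. By Lemmas 2.1(b) and 3.5(a), among the points with $|y|\le\eta/\epsilon$, those with $y<-\rho_\mu-C\vartheta$ are continuation points and those with $y>-\rho_\mu+C\vartheta$ are stopping points. With either definition of the boundary,

$$b_\delta(t)=b(t)-\epsilon\rho_\mu+O(\epsilon\vartheta). \tag{3.11}$$

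For (i), take $\mu=0$. By Lemmas 3.1(b) and 3.5(b), the sum in (3.9) is at most $C\epsilon\sqrt N$. The choice $N=\lfloor1/\epsilon\rfloor$ gives $\vartheta=C\sqrt\epsilon$, and hence an error $O(\delta^{3/4})$. If $b$ is constant, the sum vanishes, and $N=\lfloor\eta/\delta\rfloor$ gives $\vartheta=C\epsilon$.

For (ii), take $\mu=\epsilon b'(t)$ and $N=\lfloor\eta/\delta\rfloor$. Then $|\mu|\asymp\epsilon$ and $|\mu_n-\mu|\le C\epsilon^3(n+1)$. Since $\sum_{j\ge0}(j+1)(1+j\sqrt\epsilon)^{-3}\le C/\epsilon$, Lemma 3.1(b) gives

$$\mathrm E[\omega(Y_n);\tau>n]\le C\epsilon(n+1)^{-1/2}+C\epsilon^{-1}(n+1)^{-3/2}.$$

By Lemma 3.5(b), the sum in (3.9) is at most $C(\epsilon^4N^{3/2}+\epsilon^2N^{1/2})\le C\epsilon$. Thus (3.11) holds with $\vartheta=C\epsilon$, and Lemma 3.3 turns it into (3.1). ∎

*Proof of Theorem 3.2.* Take $\mu=0$. Let $V_n(y)$ be the value for $\delta=1$ with $n$ steps remaining, so that $V_0=(y^-)^2$ and $V_n=\max\{n,P_0V_{n-1}\}$. These functions are continuous and nonincreasing, so the stopping set is a half-line $[z_n,\infty)$. By scaling, $b_\delta(-n\delta)=\sqrt\delta z_n$. We must show that $z_n+\rho\asymp n^{-1/2}$.

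Put $d_n(y)=y^2+n-V_n(y)$. Then

$$d_0=(y^+)^2,\qquad d_n=\min\{y^2,P_0d_{n-1}\}.$$

Induction, using Jensen's inequality and Lemma 3.5, gives $(y^+)^2\le d_n\le D+C$. Since $D\le(y^+)^2+C$ and $(v-v_\delta)(\epsilon y,-n\delta)=\delta\{d_n(y)-(y^+)^2\}$, condition (B) holds. Theorem 3.1(i) with $t=-1$ and $\delta=1/n$ gives $|z_n+\rho|\le Cn^{-1/2}$.

For the lower bound, start at $y=-\rho+z$ with $0\le z\le\rho$, and stop at time $\tau_+\wedge n$. The terminal cost $d_0$ vanishes on $\{\tau_+>n\}$, so

$$P_0d_{n-1}(y)\le\mathrm E[(y+S_{\tau_+})^2;\tau_+\le n].$$

The definition of $\rho$ gives $\mathrm E(y+S_{\tau_+})^2=y^2+2z\mathrm ES_{\tau_+}$. Also $(y+S_{\tau_+})^2\ge\frac12(S_{\tau_+}-\rho)^2-z^2$. Therefore

$$y^2-P_0d_{n-1}(y)\ge\tfrac12\mathrm E[(S_{\tau_+}-\rho)^2;\tau_+>n]-2z\mathrm ES_{\tau_+}-z^2. \tag{3.12}$$

Let $O_x$ be the overshoot at the first strict passage of $S_n$ above $x\ge0$, and let $f(x)=\mathrm E(O_x-\rho)^2$. The first expectation in (3.12) equals $\mathrm E[f(-S_n);\tau_+>n]$. By the renewal theorem [11, Chapter XI], $O_x$ has an absolutely continuous limit law if $X$ is nonarithmetic. If $X$ is arithmetic with span $h$, then $\mathrm EO_x\to\rho+h/2$ as $x\to\infty$ in $h\mathbb Z$. In both cases there is $x_1$ such that $f(-S_n)\ge c$ almost surely on $\{S_n\le-x_1\}$.

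Now $\mathrm P(\tau_+>n)\ge cn^{-1/2}$ by [11, Sections XII.7 and XVIII.5], whereas $\mathrm P(\tau_+>n,S_n>-x_1)=O(n^{-3/2})$ by Lemma 3.1(b). The first expectation in (3.12) is thus at least $cn^{-1/2}$ for large $n$. Hence the right side of (3.12) is positive at $z=c'n^{-1/2}$ for a small $c'>0$, and $z_n\ge-\rho+c'n^{-1/2}$. ∎

## 4. Application to multinomial trees

Let $X$ be symmetric, with nonzero atoms $\pm x_0,\pm\theta_1x_0,\dots,\pm\theta_rx_0$, where $x_0>0$ and $0<\theta_j<1$, and possibly an atom at $0$. Write $\|x\|$ for the distance from $x$ to the nearest integer. Put $d(q)=\max_j\|q\theta_j\|$, with $d(q)=0$ if $r=0$.

For an irrational number $\theta$ with convergents $p_k/q_k$, the irrationality exponent is

$$m=1+\limsup_{k\to\infty}\frac{\log q_{k+1}}{\log q_k}.$$

Suitable choices of partial quotients give every value $m\in[2,\infty]$.

**Theorem 4.1.** *Assume the hypotheses of Theorem 3.1(ii), with $T_1<T_2$. For each small $\delta$, let $t$ be any grid time in $I$.*

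(i) *If $r=1$ and $\theta=\theta_1$ is irrational, then (1.5) holds, and*

$$\liminf_{\delta\to0}\frac{\log\mathcal E_\delta(t)}{\log\delta}=\frac{3m}{4m-2}, \tag{4.1}$$

*where the right side is $3/4$ if $m=\infty$.*

(ii) *If $X$ has at most five atoms, then $\mathcal E_\delta(t)\ge c\,\delta\log(1/\delta)$.*

(iii) *Let $r=2$, and suppose that for all integers $q\ge1$ and all $h\in\mathbb Z^2\setminus\{0\}$,*

$$d(q)\ge cq^{-2/3},\qquad\|h_1\theta_1+h_2\theta_2\|\ge c|h|^{-5/2}. \tag{4.2}$$

*Then $\mathcal E_\delta(t)=O(\delta)$.*

**Remark 4.1.** By the Borel–Cantelli lemma, (4.2) holds for almost every $(\theta_1,\theta_2)$. It also holds when $\theta_1,\theta_2$ are algebraic and $1,\theta_1,\theta_2$ are linearly independent over $\mathbb Q$. Indeed, Schmidt's theorem [18] then gives these inequalities with $2/3$ and $5/2$ replaced by any numbers exceeding $1/2$ and $2$, respectively. This covers the six-point law in Section 1. The theorem concerns accuracy for a given time step; we make no claim about computational cost.

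*Proof of Theorem 4.1.* Since $\Lambda$ is even and $\Lambda(a\mu)\asymp\Lambda(\mu)$ for $a\asymp1$, it suffices by (3.1) to estimate $\Lambda$ at $\mu=\sqrt\delta$. Take $\xi_0=\pi/x_0$ and write $x_0\xi=2\pi(q+s)$, with $q\ge1$ an integer and $|s|\le1/2$. Then

$$1-\phi(\xi)\asymp s^2+\sum_j\|(q+s)\theta_j\|^2\asymp s^2+d(q)^2 .$$

For $0<A\le1$ and $0\le d\le1/2$,

$$\int_0^{1/2}\log\Big(1+\frac{A^2}{(s^2+d^2)^2}\Big)ds\asymp\min\{A^{1/2},A^2d^{-3}\}.$$

The two upper bounds come from dropping $d$ and from $\log(1+u)\le u$. The lower bound comes from the range $s\le\frac12\max\{d,\sqrt A\}$. Apply this with $A=\mu q$ for $q\le1/\mu$. The terms with $q>1/\mu$ contribute an amount of order $\mu$, both to $\Lambda$ and to the following sum. Hence

$$\Lambda(\mu)\asymp\sum_{q\ge1}\min\{\mu^{1/2}q^{-3/2},\ \mu^2d(q)^{-3}\}
=\tfrac32\mu^{1/2}\int_1^\infty M(x,\sqrt{\mu x})\,x^{-5/2}\,dx, \tag{4.3}$$

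where $M(x,d)=\#\{1\le q\le x:d(q)\le d\}$. The equality holds term by term, since the $q$th term is $\mu^{1/2}\max\{q,d(q)^2/\mu\}^{-3/2}$. As $M(x,d)\le x$, the range $x>1/\mu$ contributes $O(\mu)$.

*Lower bound in (i).* Let $0<d\le1$. Among the points $q\theta \bmod 1$ with $0\le q\le x$, at least $xd/2$ lie in one arc of length $d$. Taking differences gives $M(x,d)\ge xd/2-1$. Thus

$$M(x,\sqrt{\mu x})\ge\tfrac14\mu^{1/2}x^{3/2}\qquad\text{for }3\mu^{-1/3}\le x\le1/\mu,$$

and (4.3) gives $\Lambda(\mu)\ge c\mu\log(1/\mu)$. Recall from [15] that $1/(2q_{j+1})\le|q_j\theta-p_j|\le1/q_{j+1}$. The single term $q=q_k$ in (4.3) therefore gives $\Lambda(\mu)\ge cB_k$, where

$$B_j=\min\{\mu^{1/2}q_j^{-3/2},\ \mu^2q_{j+1}^3\}.$$

*Upper bound in (i).* Let $q_k\le\mu^{-1/3}<q_{k+1}$. Call $q$ *special* if $(q,p)$, with $p$ the integer nearest to $q\theta$, is a multiple $l(q_j,p_j)$ of a convergent. The corresponding term of (4.3) is at most $Cl^{-3/2}B_j$. Since $q_{j+2}\ge2q_j$,

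$$\sum_{j<k}B_j\le C\mu^2q_k^3\le C\mu,\qquad\sum_{j>k}B_j\le C\mu^{1/2}q_{k+1}^{-3/2}\le C\mu .$$

The special terms therefore sum to at most $C(B_k+\mu)$.

We claim that $M(x,d)$ counts at most $Cxd$ nonspecial integers. Consider the integer points of the parallelogram $|q|\le x$, $|q\theta-p|\le d$, whose area is $4xd$. If they are not collinear, Pick's theorem applied to their convex hull bounds their number by $Cxd$. If they are collinear and $M(x,d)>0$, they are multiples $l(q',p')$ of a primitive point with $q'\ge1$. When $p'/q'$ is a convergent, every integer counted is special. Otherwise Legendre's criterion [15] gives $q'|q'\theta-p'|\ge1/2$, so that $|l|\le l^2\le2xd$. This proves the claim.

Inserting the claim into (4.3), we find that the nonspecial terms sum to $O(\mu\log(1/\mu))$. Altogether $\Lambda(\mu)\asymp\mu\log(1/\mu)+B_k$. The logarithmic term dominates the error in (3.1), and (1.5) follows.

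To deduce (4.1), write $q_{k+1}=q_k^{m_k-1}$ and $s_k=3m_k/(4m_k-2)\in(3/4,1]$. The two entries of the minimum in (1.5) agree at $\delta_k=q_k^{-2}q_{k+1}^{-4}$. This point lies in the $k$th range of (1.5), and the common value there is $(q_kq_{k+1})^{-3}=\delta_k^{s_k}$. For all other $\delta$ the minimum is at most $\delta^{s_k}$, because $3/4<s_k<3/2$. The lower limit in (4.1) is therefore $\liminf s_k=3m/(4m-2)$.

*Part (ii).* A symmetric law with at most five atoms has $r\le1$. Either (i) applies, or $d(q)=0$ for some $q$. In the latter case (4.3) gives $\Lambda(\mu)\ge c\sqrt\mu$.

*Part (iii).* Let $\kappa$ be the kernel used in Lemma 3.4, and let $0<d\le1$. By Poisson summation,

$$\begin{aligned}
M(x,d)&\le C\sum_{(q,p_1,p_2)\in\mathbb Z^3}\kappa\Big(\frac qx\Big)\kappa\Big(\frac{q\theta_1-p_1}d\Big)\kappa\Big(\frac{q\theta_2-p_2}d\Big)\\
&=Cxd^2\sum_{(l,h_1,h_2)\in\mathbb Z^3}\hat\kappa\big(2\pi x(l-h_1\theta_1-h_2\theta_2)\big)\,\hat\kappa(2\pi dh_1)\,\hat\kappa(2\pi dh_2).
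\end{aligned}$$

If $x\ge Cd^{-5/2}$, the second condition in (4.2) leaves only the term $l=h_1=h_2=0$. As $M$ is nondecreasing in $x$, we obtain $M(x,d)\le C(xd^2+d^{-1/2})$ for all $x$. The first condition in (4.2) gives $M(x,\sqrt{\mu x})=0$ for $x<c\mu^{-3/7}$. By (4.3),

$$\Lambda(\mu)\le C\mu+C\mu^{3/2}\int_1^{1/\mu}x^{-1/2}\,dx+C\mu^{1/4}\int_{c\mu^{-3/7}}^\infty x^{-11/4}\,dx\le C\mu .\qquad\blacksquare$$

## 5. Application to optimal stopping for $S_n/n$

Let $V(x,n)=\sup_\tau\mathrm E[(x+S_\tau)/(n+\tau)]$, where $\tau$ ranges over finite stopping times. This function satisfies the backward induction equation, and stopping is optimal exactly when $x$ is at least a threshold $\beta(n)$; see [9]. Shepp [19] showed that the Brownian problem with $g=x/t$ has boundary $b(t)=\alpha\sqrt t$, where $\alpha=0.83992\ldots$, and value

$$v(x,t)=(1-\alpha^2)\int_0^\infty e^{sx-s^2t/2}\,ds\qquad\text{for }x\le b(t), \tag{5.1}$$

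which meets $g$ with smooth fit. The approximation $\beta(n)=\alpha\sqrt n-\rho+o(1)$ was proved for normal steps in [16] and suggested for general steps in [17, Section 4].

**Theorem 5.1.** *Under (1.2), $\beta(n)=\alpha\sqrt n-\rho+O(n^{-1/4})$. If $X$ is also symmetric, then*

$$\beta(n)=\alpha\sqrt n-\rho+\Lambda\Big(\frac\alpha{2\sqrt n}\Big)+O(n^{-1/2}). \tag{5.2}$$

For Bernoulli steps, (3.3) and the identity $\zeta(3/2)=-4\pi\zeta(-1/2)$ reduce the third term to $-2\zeta(-1/2)\sqrt{\alpha/\pi}\,n^{-1/4}+O(n^{-1/2})$. In that case (5.2) is the expansion of Elton [10] and Vecer [22].

*Proof.* We apply Theorem 3.1 at $t=1$ with $\delta=1/n$ and $v_\delta(x,k\delta)=\delta^{-1/2}V(x/\sqrt\delta,k)$. Condition (A) follows from (5.1). By scaling, (B) will follow once we show that

$$\sup_x|V(x,n)-v(x,n)|=O(n^{-3/2}). \tag{5.3}$$

Write $y=x-b(n)$ and $\mathcal Lv(x,n)=\mathrm Ev(x+X,n+1)-v(x,n)$. For some small $a>0$ and some $C_1$,

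$$\begin{aligned}
|\mathcal Lv|&\le C_1n^{-3/2}e^{-a|y|}+C_1n^{-5/2}&&\text{if }y\le0,\\
\mathcal Lv&\le n^{-3/2}(C_1e^{-a|y|}-\alpha/2)&&\text{if }y>0.
\end{aligned} \tag{5.4}$$

For the first line, note from (5.1) that $|\partial_x^kv|\le Ct^{-(k+1)/2}$ below the boundary for $k\le4$. Continue $v(\cdot,n+1)$ past the boundary by its cubic Taylor polynomial. For the continued function, the one-step error is $O(n^{-5/2})$ by (1.2) and the heat equation. By smooth fit, the continuation differs from $v$ by $O(n^{-3/2}(z^2+z^3))$ at distance $z$ above the boundary, which accounts for the exponential term. The second line follows from $\mathcal Lg=-x/\{n(n+1)\}$ and $0\le v-g\le Cn^{-3/2}(y^-)^2$.

For $A>0$, let $f$ be a bounded function with

$$f''(y)=-Ae^{-a|y|}+\alpha\mathbf 1_{\{0\le y\le2A/(a\alpha)\}} .$$

Such a function exists because the right side has integral zero, and it satisfies $f'(y)=O(e^{-a|y|})$. The identity

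$$\mathrm Ef(y+X)-f(y)=\mathrm E\Big[X^2\int_0^1(1-s)f''(y+sX)\,ds\Big]$$

shows that, for large $A$,

$$\mathrm Ef(y+X)-f(y)\le-2C_1e^{-a|y|}+\tfrac\alpha2\mathbf 1_{\{y>0\}}.$$

Put $u(x,n)=n^{-3/2}\{f(x-b(n))+C_2\}$ with $C_2$ large. Since $b(n+1)-b(n)\to0$, for large $n$ we have $u\ge0$ and

$$\mathcal Lu\le n^{-3/2}\big(-C_1e^{-a|y|}+\tfrac\alpha2\mathbf 1_{\{y>0\}}\big)-C_1n^{-5/2}.$$

By (5.4), $v+u$ is a nonnegative supermartingale along the walk. It dominates $g$, so $V\le v+u$.

Likewise, $v-u$ is a submartingale until the first time $\tau$ at which the walk exceeds $b$. This time is finite by the law of the iterated logarithm. The stopped process is dominated by the integrable variable $C+\sup_k|x+S_k|/(n+k)$. Since $v=g$ at time $\tau$, optional stopping gives $V\ge v-u$. This proves (5.3). ∎

## Appendix A

*Proof of Lemma 3.1.* For (a), put $\mu=\bar\mu+2n^{-1/2}$. We may suppose that $\mu$ is small, since otherwise the bound is trivial. By (3.5) at $s=0$, the defect of $F_+$ is $m_+\lambda_+\le C\mu$. Hence

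$$\mathrm P(S_k\le x+k\mu\text{ for all }k)=m_+\lambda_+U_+[0,x]\le C\mu(1+x).$$

The maximal inequality for the reversed martingale $S_k/k$ shows that the event $\{S_k\le k\mu\text{ for all }k\ge n\}$ has probability at least $1-1/(n\mu^2)\ge3/4$. This event and the event in (a) are decreasing in the independent variables $X_i$. By Harris's inequality they are positively correlated, and (a) follows. The same argument applies to $-X$.

The first bound in (b) follows from (a). For the second we use the standard splitting of a path into blocks with time reversal; compare [7]. Let $n\ge3$ and $l=\lfloor n/3\rfloor$. On the event in question, for all $k\le l$,

$$S_k\le2K+k\bar\mu,\qquad-(S_n-S_{n-k})\le j+1+k\bar\mu .$$

These two conditions involve disjoint blocks of steps. By (a), their probabilities are at most $Cn^{-1/2}$ and $C(j+1)n^{-1/2}$. Given the two blocks, the sum of the remaining steps must lie in a prescribed unit interval. By the Berry–Esseen theorem, this has probability at most $Cn^{-1/2}$. ∎

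*Proof of Lemma 3.2.* Let $u(\xi)=1-\operatorname{Re}\psi(\xi)=\frac12\mathrm E|1-e^{i\xi Z}|^2$. The triangle inequality in $L^2$ gives

$$\sqrt{u(\xi-\xi')}\le\sqrt{u(\xi)}+\sqrt{u(\xi')}.$$

Also $u(\xi)\ge\xi^2/4$ for $|\xi|\le c$, uniformly in small $\mu$. In any interval of length $c$, the set $\{u\le s\}$ therefore has diameter at most $4\sqrt s$. Thus $\{|1-\psi|\le s\}$ has measure at most $C\sqrt s$ in any unit interval. Integrating this bound over $s$ proves the first estimate and, with $\mu=0$, the second.

If $X$ is symmetric, then $\phi$ is real and $|1-\psi|=|e^{i\mu\xi}-\phi|$. This is at most $1-\phi+|\mu\xi|$. It is at least $|\sin\mu\xi|$, and also at least $1-\phi-|\mu\xi|$. The last assertion follows. ∎

*Proof of Lemma 3.3.* We first extend to nonzero drift the integral formula for $\rho$ found in [20] and [13]. By (3.4) and (3.5),

$$J(\mu,s):=\frac{\mathrm Ee^{sZ}-1}{s(s-\gamma)}=m_+m_-\,\mathrm Ee^{sR_+}\,\mathrm Ee^{-sR_-}. \tag{A.1}$$

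The function $J$ is jointly analytic near $(0,0)$, and $J(0,s)=\frac12+O(s^2)$ because $\mathrm EX^3=0$. Taking the logarithmic derivative at $s=0$ gives $\mathrm ER_+-\mathrm ER_-=O(|\mu|)$. Also $\rho_\mu=\mathrm ER_++O(|\mu|)$.

By (3.5), on the half-plane $\operatorname{Re}s<0$ the function $\mathrm Ee^{sR_\pm}$ is a quotient of two analytic functions with positive real part. It is therefore outer [12, Chapter II], so the logarithm of its modulus is the Poisson integral of its boundary values:

$$\log\mathrm Ee^{-rR_\pm}=\frac r\pi\int_{-\infty}^\infty\frac{\log|\mathrm Ee^{i\xi R_\pm}|}{\xi^2+r^2}\,d\xi,\qquad r>0.$$

Divide by $r$ and let $r\downarrow0$, using monotone convergence. Averaging over the two signs and applying (A.1), we obtain

$$\rho_\mu=-\frac1\pi\int_0^\infty\log\Big|\frac{J(\mu,i\xi)}{J(\mu,0)}\Big|\frac{d\xi}{\xi^2}+O(|\mu|), \tag{A.2}$$

with no error term when $\mu=0$.

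We may take $\xi_0$ small. On $|\xi|\le\xi_0$, the logarithm in (A.2) is analytic in $(\mu,\xi)$, even in $\xi$, and zero at $\xi=0$. This part of the integral therefore differs by $O(|\mu|)$ from its value at $\mu=0$. For $\xi\ge\xi_0$, the factors $|i\xi-\gamma|/\xi$ and $J(\mu,0)/J(0,0)$ are $1+O(|\mu|)$. Writing $u=1-\phi(\xi)$, we conclude that

$$\rho-\rho_\mu=\frac1{2\pi}\int_{\xi_0}^\infty\log\frac{|1-\psi(\xi)|^2}{u^2}\,\frac{d\xi}{\xi^2}+O(|\mu|).$$

It remains to replace $|1-\psi|^2$ by $u^2+A^2$, where $A=|\mu|\xi$. On $\xi>1/|\mu|$ this costs $O(|\mu|)$, by the first estimate of Lemma 3.2 and the bounds $A^2\le u^2+A^2\le5A^2$. For $A\le1$, symmetry gives

$$|1-\psi|^2=u^2+2(1-u)(1-\cos A)=u^2+A^2+O(uA^2+A^4).$$

Both $|1-\psi|^2$ and $u^2+A^2$ are of order $(u+A)^2$, so their logarithms differ by at most $CA^2/(u+A)$. By Lemma 3.2 with $p=1$, the cost of the replacement on $[\xi_0,1/|\mu|]$ is at most

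$$C\sum_{1\le j\le1+1/|\mu|}j^{-2}(|\mu|j)^{3/2}=O(|\mu|).\qquad\blacksquare$$
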